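# Learning an unobservable output from weak classifiers with memory $r$: about $3r/2$ tests are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghattas, Perera and Piccini estimate the MAP classifier of an unobservable binary output from three conditionally independent repetitions of a weak binary test. We determine how far this extends when the error probabilities, still in $(0,1/2)$, are arbitrary time-homogeneous functions of the last $r$ results. For $r\ge3$, the least number $K(r)$ of tests per individual that identifies every such model satisfies
$$\lceil 3r/2\rceil+1\ \le\ K(r)\ \le\ \lfloor 3r/2\rfloor+2 .$$
The bounds coincide for odd $r$ and differ by one for even $r$. At the upper bound, least squares over a compact parameter set is asymptotically normal at every interior point. The lower bound is an explicit example, valid for arbitrarily accurate tests.

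**Keywords:** Unobservable output, Weak classifiers, Mixtures of Markov chains, Identifiability, MAP.

## 1 Introduction

Suppose that the status $Y\in\{0,1\}$ of a patient cannot be observed, but that a clinical test can be repeated. Ghattas, Perera and Piccini [5] assume that the repetitions are independent given $Y$ and the explanatory variables $X$, and that both error rates are below $1/2$. They estimate the prevalence and the error rates from the frequencies of one, two and three consecutive positive results. Two tests would not suffice (Teicher [11]).

Independence is the fragile assumption here [1, 12]. A reader may remember his earlier readings, and a transient condition may disturb several consecutive measurements. We therefore keep the weak learner hypothesis of [5], let the error rates depend on the last $r$ results, and ask what replaces the number three.

The observations are now a mixture of two Markov chains of order $r$. Mixtures of first-order chains are identified from a few consecutive states under rank conditions: see Kasahara and Shimotsu [9], Hu and Shum [8], Gupta, Kumar and Vassilvitskii [6], and Higgins and Jochmans [7]. Four consecutive windows of length $r$ make $r+3$ tests, and this number does suffice for generic parameters (Remark 3.3). The method of three conditionally independent blocks [2] needs two separating windows, hence $2r+3$ tests, and again rank conditions. Real-valued models with several lags are studied in [3].

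Rank conditions are additional assumptions on the unknown model. Without them, the general equivalence bounds for functions of Markov chains [4, 10] grow with the number of states, which is exponential in $r$. We know of no earlier determination of the worst case.

We show that under the weak learner hypothesis alone the worst case is $3r/2+O(1)$, and exactly $(3r+3)/2$ for odd $r\ge3$. For such $r$, a single test separates the nonexistence of a consistent estimator from estimation at rate $\sqrt n$. As in [5], the proof starts from runs of equal results.

Section two describes the model and its classifier. Section three proves the upper bound and section four constructs the example. Section five draws the consequences for classification.

## 2 The MAP classifier for tests with memory

### 2.1 Notations and definitions

The input $X$ takes values in a finite set, and the individuals are iid. Parameters attached to different inputs are unrelated. We therefore fix $x$ with $\pi(x)=P(X=x)>0$, condition on $X=x$, and drop $x$ from the notation. Let $p=P(Y=1)\in(0,1)$.

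Each individual receives binary tests $T^{(1)},\dots,T^{(k)}$. We say that they have *memory $r$* if
$$P(T^{(j)}=1\mid Y=0,T^{(1)},\dots,T^{(j-1)})=\alpha(u),$$
$$P(T^{(j)}=0\mid Y=1,T^{(1)},\dots,T^{(j-1)})=\beta(u),$$
where $u$ is the word formed by the last $\min(r,j-1)$ results. We assume that the tests are weak learners:
$$0<\alpha(u)<1/2,\qquad 0<\beta(u)<1/2\qquad\text{for all } |u|\le r. \tag{1}$$
Let $\Theta_r$ be the open set of all such parameters $\theta=(p,\alpha,\beta)$. The model of [5] is $\Theta_0$.

A *state* is a word $s\in\{0,1\}^r$, and $s*u$ denotes the last $r$ letters of the concatenation $su$. Put
$$f_y(u)=P\big(Y=y,\ T^{(1)}\cdots T^{(|u|)}=u\big).$$
Let $A_y(s,u)$ be the probability that the next results are $u$, given that $Y=y$ and that the current state is $s$. Then
$$f_y(su)=f_y(s)A_y(s,u),\qquad A_y(s,uv)=A_y(s,u)A_y(s*u,v). \tag{2}$$

### 2.2 Constructing the classifier

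For a threshold $\eta\in(0,1)$, the MAP classifier assigns class 1 to the results $u\in\{0,1\}^k$ when
$$(1-\eta)f_1(u)>\eta f_0(u). \tag{3}$$
It depends on $\theta$, whereas the data only reveal the law
$$G_k(\theta)=\big(f_0(u)+f_1(u)\big)_{|u|=k}.$$
We define $K(r)$ as the least $k$ for which $G_k$ is injective on $\Theta_r$. Since $G_k$ is a marginal of $G_{k+1}$, injectivity persists for larger $k$.

## 3 Estimation of the parameters

In a sample of size $n$, let $v_n$ be the empirical law of the $k$ results among the individuals with $X_i=x$. Fix a compact set $\Theta^*\subset\Theta_r$, and let $\theta_n$ be a measurable minimizer of $\|v_n-G_k(\cdot)\|_2$ over $\Theta^*$.

**Theorem 3.1.** *Let $r\ge2$ and $k\ge\lfloor3r/2\rfloor+2$. Then:*

1. *$G_k$ is injective on $\Theta_r$.*
2. *Its Jacobian matrix $J(\theta)$ has full column rank at every $\theta\in\Theta_r$.*
3. *If the true $\theta$ is interior to $\Theta^*$, then $\theta_n\to\theta$ a.s., and $\sqrt n(\theta_n-\theta)$ converges in distribution to $N(0,B\Sigma B^T)$, where*
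$$B=(J^TJ)^{-1}J^T,\quad J=J(\theta),\qquad \Sigma=\frac{\operatorname{diag}(v)-vv^T}{\pi(x)},\quad v=G_k(\theta).$$

We prove the first two points together. A pair $F=(F_0,F_1)$ of functions of the parameter is encoded as a vector $z=(z_0,z_1,z_0',z_1')\in\mathbb R^4$, with $z_y=F_y(\theta)$, in one of two ways.

* **Case P (a pair of parameters $\theta,\theta'$).** Put $z'_y=F_y(\theta')$. Multiply vectors coordinatewise, and set $\delta_y(z)=z'_y-z_y$.
* **Case D (a direction $\xi$ at $\theta$).** Put $z'_y=\partial_\xi F_y(\theta)$. Multiply by the rules $(zw)_y=z_yw_y$ and $(zw)'_y=z_yw'_y+z'_yw_y$, and set $\delta_y(z)=z'_y$.

In both cases $\mathbb R^4$ is a commutative algebra with a unit $1$, and the encoding respects sums and products. The vectors $f(u)$ and $A(s,u)$ are invertible and satisfy (2). Define
$$\tau=\delta_0+\delta_1,\qquad \langle z,w\rangle=\tau(zw),\qquad E=\{z:\delta_0(z)=\delta_1(z)=0\}.$$
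The bilinear form is nondegenerate, and orthogonality will always refer to it.

The plane $E$ is a subalgebra containing $1$, and it contains the inverses of its invertible elements. For $e\in E$ we have $\langle e,z\rangle=e_0\delta_0(z)+e_1\delta_1(z)$. Hence
$$E^\perp=E. \tag{4}$$
The equality $G_k(\theta')=G_k(\theta)$ in case P, and the equality $J(\theta)\xi=0$ in case D, both read
$$\tau(f(u))=0\qquad\text{for all }|u|\le k. \tag{5}$$

Write $k=r+h$. As is usual in equivalence problems for automata [10], introduce the spaces
$$V_i(s)=\operatorname{span}\{A(s,u):|u|\le i\}.$$
By (1), $V_1(s)=\operatorname{span}\{1,A(s,1)\}$ has dimension two. Call a state $s$

* *settled* if $A(s,1)\in E$, or equivalently $V_1(s)=E$;
* *flat* if $V_{h-1}(s)=V_1(s)$.

In case P, a state is settled when the two models have the same error rates there.

**Lemma 3.2.** *Assume (5), with $r\ge1$ and $h\ge3$. Let $s$ be a state and $t$ a letter.*

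1. *If $s*t$ is not flat, then $f(st)$ is a positive multiple of $f(s*t)$.*
2. *If $s*t$ is settled, then $f(st)$ and $f(s*t)$ belong to $E$. If $s*0$ and $s*1$ are both settled, so is $s$.*
3. *If $s$ is flat and $|u|\le h-2$, then $s$ is settled if and only if $s*u$ is settled.*
4. *The states $0^r$ and $1^r$ are flat and settled.*

*Proof.* By (2) and (5), both $f(st)$ and $f(s*t)$ are orthogonal to $V_{h-1}(s*t)$.

i) If $s*t$ is not flat, this space has dimension at least three, so its orthogonal has dimension at most one. Both vectors have a positive first coordinate.

ii) The first assertion follows from (4). If both successors are settled, then $f(s0)$, $f(s1)$ and their sum $f(s)$ lie in $E$. So does $A(s,1)=f(s1)f(s)^{-1}$.

iii) Put $a=A(s,u)$. By (2), $aV_1(s*u)\subset V_{h-1}(s)=V_1(s)$. Comparing dimensions gives
$$aV_1(s*u)=V_1(s).$$
If $V_1(s)=E$, then $a\in E$, and $V_1(s*u)=a^{-1}E=E$. If $V_1(s*u)=E$, then $1\in aE$, so $a\in E$ and $V_1(s)=E$.

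iv) Let $s=t^r$ and $a=A(s,t)$, so that $s*t=s$ and $f(st)=af(s)$. If $s$ were not flat, i) would make $a$ a multiple of $1$. This contradicts $a_0\ne a_1$.

Thus $s$ is flat, and $a^2=A(s,tt)\in\operatorname{span}\{1,a\}$ because $h-1\ge2$. The first two coordinates determine this quadratic relation, which must be
$$(a-a_0\cdot1)(a-a_1\cdot1)=0.$$
In case P it gives $a'_y\in\{a_0,a_1\}$, and (1) forces $a'_y=a_y$. In case D it gives $a'_y(2a_y-a_0-a_1)=0$, so $a'_y=0$. In both cases $a\in E$, and $s$ is settled. $\square$

*Proof of Theorem 3.1.* i) and ii) It suffices to take $h=\lfloor r/2\rfloor+2\ge3$. Assume (5), and put $g=r-(h-2)=\lceil r/2\rceil$.

A state that begins with $g$ equal letters has the form $t^r*u$ with $|u|=h-2$. It is settled by points 3 and 4 of the lemma.

If a state contains $g$ consecutive equal letters starting at position $i\ge2$, both its successors contain them starting at position $i-1$. By point 2 and induction on $i$, every state containing $g$ consecutive equal letters is settled.

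Now let $s$ be flat, with last letter $t$. The state $s*t^{h-2}$ ends with at least $h-1\ge g$ equal letters, so it is settled. By point 3, so is $s$. Thus *every flat state is settled*.

For $|u|\le r+1$ define
$$\Delta(u)=\frac{\delta_1(f(u))}{f_0(u)+f_1(u)}.$$
In case P this is the difference between the two posterior probabilities. We have $\Delta(st)=\Delta(s*t)$ for all $s,t$. Indeed, if $s*t$ is not flat this is point 1. If it is flat, it is settled, and both sides vanish by point 2.

Since $f(s)=f(s0)+f(s1)$, it follows that $\Delta(s)$ is an average of $\Delta(s*0)$ and $\Delta(s*1)$ with positive weights. The set of states where $\Delta$ is maximal is therefore closed under taking successors. Every state can be reached from every other, so $\Delta$ is constant on states. It vanishes at the settled state $1^r$, hence on all states and all words of length $r+1$.

Together with (5), this gives $f(u)\in E$ for $|u|=r+1$, and by summation for $|u|\le r+1$. So $E$ contains $f(\emptyset)$, which encodes $(1-p,p)$. For $|u|\le r$ it also contains $f(u1)f(u)^{-1}$, which encodes $(\alpha(u),1-\beta(u))$. We conclude that $\theta'=\theta$ in case P and $\xi=0$ in case D.

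iii) We have $v_n\to v$ a.s., and $\sqrt n(v_n-v)$ converges in distribution to $N(0,\Sigma)$. By definition of $\theta_n$,
$$\|G_k(\theta_n)-v\|_2\le2\|v_n-v\|_2 .$$
As $G_k$ is continuous and injective on the compact set $\Theta^*$, we get $\theta_n\to\theta$ a.s.

Eventually $\theta_n$ is interior, so $J(\theta_n)^T(v_n-G_k(\theta_n))=0$. Let $\bar J_n$ be the average of the Jacobian over the segment $[\theta,\theta_n]$. Then
$$J(\theta_n)^T\bar J_n\,(\theta_n-\theta)=J(\theta_n)^T(v_n-v).$$
The matrix on the left tends to $J^TJ$, which is invertible by ii). Slutsky's lemma concludes. $\square$

**Remark 3.3.** Let $r\ge1$, and suppose that
$$f_0(0s)f_1(1s)\ne f_0(1s)f_1(0s)\qquad\text{for every state }s.$$
These polynomial inequations hold for independent tests, hence for almost every $\theta$. With $h=3$, point 1 of the lemma makes every state flat, and points 3 and 4 then make every state settled. By point 2, such a $\theta$ is determined by $r+3$ tests. This is a rank condition of the kind used in [7, 8], and we do not claim it as new.

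## 4 The lower bound

We work in case P. Fix $M\in(0,1/2)$ and an integer $h\ge1$, and put $C=36/M$ and $\epsilon=C^{-h}$. For integers $i,j$ with $|i|,|j|\le h$, set
$$\ell_j=(1,\ C^j,\ 1+\epsilon C^j,\ C^j+\epsilon),\qquad \mu_i=(1+\epsilon C^i,\ C^i+\epsilon,\ 1,\ C^i),$$
$$W_{i,j}=\mu_i\ell_j=(1+\epsilon C^i,\ C^{i+j}+\epsilon C^j,\ 1+\epsilon C^j,\ C^{i+j}+\epsilon C^i).$$
Then
$$\tau(W_{i,j})=0,\qquad \delta_1(W_{i,j})=\epsilon(C^i-C^j). \tag{6}$$
In particular $W_{j,j}\in E$. The vector $\ell_j$ is affine in $C^j$. So if $a<j<b$, then $W_{i,j}$ is a combination of $W_{i,a}$ and $W_{i,b}$ with positive coefficients.

A vector $z$ with positive coordinates is *balanced* if $z'_y/z_y\in[1/2,2]$ for $y=0,1$. It has *level* $\lambda\in\mathbb Z$ if its odds $O(z)=z_1/z_0$ lie in $[C^\lambda/3,\,3C^\lambda]$. Positive combinations of balanced vectors are balanced. Each $W_{i,j}$ is balanced and has level $i+j$.

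**Lemma 4.1.** *Let $w=e^0+e^1$, where $e^0,w,e^1$ are balanced and have strictly increasing levels. Then the transition probabilities $e^t/w$, $t=0,1$, define a test whose error rates lie in $(0,M)$ in both models.*

*Proof.* In the first model,
$$\alpha=\frac{e^1_0}{w_0}=\frac{e^1_1}{w_1}\,\frac{O(w)}{O(e^1)}<\frac9C,\qquad \beta=\frac{e^0_1}{w_1}=\frac{e^0_0}{w_0}\,\frac{O(e^0)}{O(w)}<\frac9C .$$
By balance, the rates of the second model are at most four times larger. $\square$

**Theorem 4.2.** *Let $r\ge3$ and $0<M<1/2$. There exist $\theta,\theta'\in\Theta_r$, with all error rates below $M$, such that:*

1. *$G_k(\theta)=G_k(\theta')$ for $k=\lceil3r/2\rceil$.*
2. *$p\ne p'$, and $\alpha'(s)-\alpha(s)\ge M/72$ for some state $s$.*

The idea is to use two regimes. When the window contains no long run, the transitions have the form $\ell_{j'}/\ell_j$, as in a Doob transform. Their products telescope, so repeated tests yield no new equations. A long run would break the telescoping, so the two models are made to agree while such a run is inside the window.

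*Proof.* Take $h=\lceil r/2\rceil$. Then $k=r+h$, $h\ge2$ and $r\ge2h-1$.

**Auxiliary vectors.** Define
$$\begin{aligned}
Z_j&=W_{-h,-1}+c_jW_{h,j+1}, & c_j&=\frac{C^{-1}-C^{-h}}{C^h-C^{j+1}}, && 1\le j\le h-2,\\
Z_{h-1}&=W_{-1,-1}+c_{h-1}W_{h,h}, & c_{h-1}&=C^{-h-1},\\
Z_j&=(1,C^j,1,C^j), &&&& h\le j\le r+1 .
\end{aligned}$$
By (6), all these vectors lie in $E$, so they are balanced. For $j\le h-1$ we have $1\le c_jC^{h+1}\le2$. As $C>72$, the first coordinate of $Z_j$ is then in $[1,2]$ and the second is in $[C^j,3C^j]$. Thus every $Z_j$ has level $j$.

Write $\bar z=(z_1,z_0,z'_1,z'_0)$ for the exchange of the two classes. This map preserves products, $\tau$, $E$ and balance, and it negates levels. Moreover $\bar\ell_j=C^j\ell_{-j}$ and $\bar W_{i,j}=C^{i+j}W_{-i,-j}$.

**The transitions.** Call a block of $h$ consecutive equal letters a *long run*. A state has

* type I if it contains no long run;
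* type II if it contains a long run but its last $r-1$ letters do not;
* type III if its last $r-1$ letters contain a long run.

Let $j(u)$ be the length of the final run of a word $u$, counted positively for ones and negatively for zeros, with $j(\emptyset)=0$. States of types I and II have $|j(s)|\le h-1$.

To each state we attach a decomposition $w(s)=e(s,0)+e(s,1)$, and we define
$$A(s,t)=e(s,t)/w(s).$$
For $j=j(s)>0$ the decomposition is given in Table 1. For $j(s)<0$ it is obtained by exchanging the letters 0 and 1 and applying $z\mapsto\bar z$.

| State | $w(s)$ | $e(s,0)$ is a positive multiple of | $e(s,1)$ is a positive multiple of |
|---|---|---|---|
| I | $W_{h,j}$ | $W_{h,-1}$ | $W_{h,j+1}$ |
| II, $j\le h-2$ | $Z_j$ | $W_{-h,-1}$ | $W_{h,j+1}$ |
| II, $j=h-1$ | $Z_{h-1}$ | $W_{-1,-1}$ | $W_{h,h}$ |
| III | $Z_j$ | $\bar Z_1$ | $Z_{j+1}$ |

*Table 1. The two models at a state ending with exactly $j$ ones.*

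These decompositions exist. For type I this was noted after (6), and for type II it is the definition of $Z_j$. For type III, the three vectors lie in the plane $E$, and $O(\bar Z_1)<O(Z_j)<O(Z_{j+1})$. In every row Lemma 4.1 applies, so all error rates at states lie in $(0,M)$.

**Orthogonality.** We show that
$$w(s)\perp V_h(s)\qquad\text{for every state }s. \tag{7}$$

(a) Let $s$ have type I, with $j=j(s)=\pm1$. For $|u|\le h-2$, any run of $su$ that meets $u$ has length at most $h-1$. So $s*u$ still has type I.

At any state $\sigma$ of type I, $A(\sigma,t)$ is a scalar multiple of $\ell_{j(\sigma*t)}/\ell_{j(\sigma)}$. By telescoping, $A(s,u)$ is a scalar multiple of $\ell_{j(s*u)}/\ell_j$ for all $|u|\le h-1$. Hence $W_{i,j}A(s,u)$ is a multiple of $W_{i,j(s*u)}$. By (6),
$$W_{i,j}\perp V_{h-1}(s)\qquad\text{for every }i.$$

(b) Let $s$ end with a long run. For $|u|\le h-2$, this run lies among the last $2h-2\le r-1$ letters of $s*u$. So $s*u$ has type III, and its transitions lie in $E$. Therefore $V_{h-1}(s)\subset E$, and by (4),
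$$E\perp V_{h-1}(s).$$

(c) Each $e(s,t)$ is either orthogonal to $V_{h-1}(s*t)$ or a multiple of $w(s*t)$. By symmetry it is enough to check this for $j=j(s)>0$.

* Let $s$ have type I or II, and $t=0$. Then $s*0$ has type I, with $j(s*0)=-1$, and (a) applies.
* Let $s$ have type I or II, $t=1$ and $j\le h-2$. Then $s*1$ has type I, and $w(s*1)=W_{h,j+1}$.
* Let $s$ have type I or II, $t=1$ and $j=h-1$. Then $s*1$ ends with a long run, $W_{h,h}\in E$, and (b) applies.
* Let $s$ have type III. Its successors have type II or III, so $w(s*0)=\bar Z_1$ and, if $j<r$, $w(s*1)=Z_{j+1}$. If $j=r$, then $s*1=1^r$, and (b) applies to $Z_{r+1}\in E$.

Now $\tau(w(s))=0$ says that $w(s)\perp V_0(s)$. Suppose that $w(\sigma)\perp V_i(\sigma)$ for all states $\sigma$, where $i\le h-1$. For $|u|\le i$, (c) gives
$$\langle w(s),A(s,tu)\rangle=\langle e(s,t),A(s*t,u)\rangle=0.$$
Thus $w(s)\perp V_{i+1}(s)$, and (7) follows by induction.

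**The first $r$ tests.** For $|u|<r$, define $w(u)$ by descending induction on $|u|$, as a positive combination of $w(u0)$ and $w(u1)$ with odds exactly $C^{j(u)}$. This is possible because $w(u0)$ has level at most $j(u0)<j(u)$, and $w(u1)$ has level at least $j(u1)>j(u)$.

By Lemma 4.1, each such decomposition defines error rates in $(0,M)$ for the test following $u$. Finally, put
$$f(\emptyset)=\frac{w(\emptyset)}{w_0(\emptyset)+w_1(\emptyset)}.$$
Since $\tau(w(\emptyset))=0$, this vector has the form $(1-p,p,1-p',p')$. We have now defined $\theta,\theta'\in\Theta_r$.

i) By construction $f(s)=\gamma_sw(s)$ for every state, with scalars $\gamma_s>0$. So (7) gives $\tau(f(su))=0$ for $|u|=h$, which is $G_k(\theta)=G_k(\theta')$.

ii) We have $p'-p=\sum_s\gamma_s\delta_1(w(s))$. By (6), the term of an alternating state is nonzero. If the sum vanishes, change the coefficient of that state slightly, renormalize, and define $f$ on shorter words by summation. The error rates of the first $r$ tests stay in $(0,M)$, the later ones are unchanged, and the proof of i) still applies. So we may assume $p\ne p'$.

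Next take a state $s$ formed by an alternating word ending in 0, followed by $h-1$ ones. It has type I, and
$$A(s,1)=c\,\frac{\ell_h}{\ell_{h-1}},\qquad c=\frac{C^{h-1}-C^{-1}}{C^h-C^{-1}}\ge\frac{1-C^{-2}}{C}.$$
Thus $\alpha(s)=c$ and $\alpha'(s)=2c/(1+C^{-1})$. Their difference is at least $(1-C^{-1})^2/C\ge M/72$. $\square$

Theorems 3.1 and 4.2 together give the announced bounds.

**Corollary 4.3.** *For $r\ge3$ we have $\lceil3r/2\rceil+1\le K(r)\le\lfloor3r/2\rfloor+2$. In particular, $K(r)=(3r+3)/2$ for odd $r\ge3$.*

The same vectors show that time homogeneity cannot be dropped.

**Proposition 4.4.** *Suppose that the error rates may depend on the previous result and on the index of the test. Then for every $k\ge1$ and $M\in(0,1/2)$, there are two such models for $k$ tests with all error rates in $(0,M)$, different prevalences, and the same observable law.*

*Proof.* Take $h=k$. Attach $W_{1,0}$ to the empty word. To a word of length $j\ge1$, attach $W_{1,j}$ if its last letter is 1 and $W_{1,-j}$ otherwise.

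Each $W_{1,\pm(j-1)}$ is a positive combination of $W_{1,-j}$ and $W_{1,j}$. By Lemma 4.1, this defines the $j$-th test with error rates in $(0,M)$. Take $f(\emptyset)$ proportional to $W_{1,0}$. For $|u|=k$, the vector $f(u)$ is then a multiple of $W_{1,\pm k}$. By (6), $\tau(f(u))=0$, while $\delta_1(f(\emptyset))\ne0$. $\square$

## 5 Consistency of the MAP classifier

The rule (3) minimizes, over maps $\phi:\{0,1\}^k\to\{0,1\}$, the risk
$$R_\eta(\phi)=\eta\,P(\phi=1,Y=0)+(1-\eta)\,P(\phi=0,Y=1).$$
Let $R_\eta^*$ be the minimum.

**Corollary 5.1.** *Let $r\ge3$.*

1. *Suppose $k\ge\lfloor3r/2\rfloor+2$ and $\theta$ is interior to $\Theta^*$. For every $\eta\in(0,1)$, the risk of the rule (3) computed with $\theta_n$ tends a.s. to $R^*_\eta$.*
2. *Suppose $k\le\lceil3r/2\rceil$. There are $\eta\in(0,1)$ and $c>0$ such that every learning procedure, at every sample size, has expected risk at least $R^*_\eta+c$ in one of the two models of Theorem 4.2.*

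*Proof.* The excess risk of a rule is the sum of $|(1-\eta)f_1(u)-\eta f_0(u)|$ over the words $u$ where it disagrees with (3).

i) By Theorem 3.1, the estimated rule eventually agrees with (3) at each word where this quantity is nonzero.

ii) Since $p\ne p'$ and the observable laws coincide, the two posterior probabilities differ at some word $u$ of length $k$. Choose $\eta$ strictly between them. The optimal decisions at $u$ are then opposite, and a wrong decision has positive cost in each model. Give the two models the same parameters at the other inputs. The learned decision at $u$ then has the same law in both, so in one of them it is wrong with probability at least $1/2$. $\square$

## 6 Discussion

The estimation result of [5] survives any finite time-homogeneous memory, with no rank condition added to the weak learner hypothesis. Almost every model needs at most $r+3$ tests, but a guarantee for all models needs $3r/2+O(1)$. The factor $3/2$ has the same origin in both proofs. To conceal a difference during $h$ additional tests, the window must hold a run of length about $h$ for about $h$ further steps.

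For even $r$ we have not decided between $3r/2+1$ and $3r/2+2$. Our example has some error rates that are exponentially small in $r$, and we give no lower bound uniform in $r$ for its prevalence gap or its excess risk. We do not know whether the constant $3/2$ decreases when all error rates are bounded below by a fixed positive number, or when the test sequences are required to be stationary.

## References

[1] P. S. Albert and L. E. Dodd (2004). A cautionary note on the robustness of latent class models for estimating diagnostic error without a gold standard. *Biometrics* 60.

[2] E. S. Allman, C. Matias and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

[3] C. Balsells-Rodas, T. Matsui, P. A. M. Mediano, Y. Wang and Y. Li (2026). On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.

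[4] D. Blackwell and L. Koopmans (1957). On the identifiability problem for functions of finite Markov chains. *Annals of Mathematical Statistics* 28.

[5] B. Ghattas, G. Perera and J. Piccini. Bayesian learning of unobservable output aggregating multiple weak classifiers. Manuscript.

[6] R. Gupta, R. Kumar and S. Vassilvitskii (2016). On mixtures of Markov chains. *Advances in Neural Information Processing Systems* 29.

[7] A. Higgins and K. Jochmans (2023). Identification of mixtures of dynamic discrete choices. *Journal of Econometrics* 237.

[8] Y. Hu and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171.

[9] H. Kasahara and K. Shimotsu (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77.

[10] A. Paz (1971). *Introduction to Probabilistic Automata*. Academic Press.

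[11] H. Teicher (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics* 34.

[12] P. M. Vacek (1985). The effect of conditional dependence on the evaluation of diagnostic tests. *Biometrics* 41.
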